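\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\row}{\mathrm{row}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\te}{\mathrm{te}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}

\title{From Accuracy Back to Geometry:\\
A Short Proof That Row Normalization Can Beat Adam and Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
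Kim, Song, and Yun proved that, on high-dimensional Gaussian-cloud data,
row-normalized gradient methods eventually have strictly higher population
accuracy than full-batch Adam, exact-SVD Muon, and their sign and spectral
relatives. We give a short, self-contained proof of the full theorem. The
original argument computes the angular distortion of each competing geometry. We
argue in the opposite direction. A classifier as accurate as the row-normalized
one must be close to a shifted multiple of the class means, and for the spectral
and entrywise norms the multiple required by the margin does not fit in the unit
ball. One argument covers every aspect ratio. We also prove margin maximization
for all seven optimizers from a single log-sum-exp potential. The only results
we import are Gaussian concentration and the Marchenko--Pastur law. The proof
dispenses with two hypotheses of the original theorem and lowers its failure
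probability from \(e^{-\sqrt d}\) to \(e^{-cd}\).
\end{abstract}

\section{Introduction}

On separable data, a normalized optimizer maximizes the training margin in a norm
determined by its update rule \citep{gunasekar2018,fan2025}. Muon corresponds to
the spectral norm, Adam to the entrywise max-norm, and row normalization to the
largest Euclidean norm of a row. \citet{kim2026} showed that this choice affects
test performance. Their main result, Theorem~3.1 of their paper, concerns
isotropic Gaussian classes whose number is proportional to the dimension. It
states that two row-normalized methods are eventually more accurate than five
spectral and coordinate-wise competitors.

Their proof determines by how much each competitor tilts the decision boundaries.
For the max-norm, it solves a clipped minimum-energy problem and proves uniform
laws for two associated empirical processes. For the spectral norm, it shows that
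every margin maximizer is close to a polar factor, and then computes the angles of
that factor. This takes concentration for Haar frames, matrix perturbation
bounds, a case distinction on the aspect ratio, and a count of small singular
values in the square case. The optimization step rests on the appendices of
\citet{fan2025}. The ordering, however, needs only that the tilt is bounded away
from zero. We therefore ask: \emph{can one show that the competitors are less
accurate without finding out which classifiers they select?} We show that one can.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{One obstruction for both competing geometries.}
The row differences of any classifier sum to zero around a triangle of classes.
This identity forces an accurate classifier to copy the class means at a common
scale (Lemma~\ref{lem:triangle}). Such a copy has entries, or singular values,
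that are too large (Lemma~\ref{lem:distance}). The argument uses none of the
clipping, Haar, or small-singular-value estimates listed above.

\item \textbf{One margin argument for seven optimizers.}
A monotone transform of the cross-entropy is a log-sum-exp over the wrong
labelings of the training set. Its slope is at least the optimal margin
everywhere, so no low-loss phase has to be reached first. Adam needs one extra
telescoping inequality (Lemma~\ref{lem:adam}).

\item \textbf{Fewer hypotheses.}
We need neither the nonzero initial gradient nor the momentum learning-rate
condition of \citet[Assumptions~2.4 and~2.6]{kim2026}, and our failure
probability is exponentially small in \(d\) (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Related Work}

\paragraph{The accuracy ordering.}
The model and the ordering are due to \citet{kim2026}, as is the plan of passing
from trajectories to margins to pairwise Gaussian errors. We keep three further
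ideas of theirs and prove them where they are used. These are the mean, sign, and
polar matrices as witnesses for the margin, the variance identity for the row
norm (Lemma~\ref{lem:row}), and the final comparison of Gaussian tails.
Lemmas~\ref{lem:distance}, \ref{lem:event}, and~\ref{lem:triangle} take the place
of their Appendices~C.2, C.4, and~C.5.

\paragraph{Margin maximization.}
\citet{zhang2024} proved that Adam maximizes the max-norm margin in binary
classification, by showing that its moment estimates track the current gradient.
\citet{fan2025} treated multiclass problems and spectral methods.
\citet{gronich2026} view these optimizers as approximate steepest descent. They
already avoid the momentum learning-rate condition, for binary problems in
continuous time and assuming directional convergence. Our potential is, up to
sign and normalization, the smoothed margin of \citet{lyu2020}. For the binary
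logistic loss, its smoothness and the lower bound on its slope appear in
\citet{ji2021}. Lemma~\ref{lem:adam} is a form of the average-update bound of
\citet[Lemma~4.2]{xie2024}, which we derive from a one-step recursion. See
\citet{fan2026} for a version with a positive stability constant.

\paragraph{Square roots of Gram matrices.}
We control the polar witness through the inequality of \citet{araki1981} for the
matrix absolute value, whose short proof we include. The square root of a random
Gram matrix was also studied by \citet{montanaro2007}, using the
Marchenko--Pastur law and concentration, in quantum state discrimination.

\section{Preliminaries}
\label{sec:prelim}

The setting is the full-batch setting of \citet{kim2026}.

\paragraph{Notation.}
A matrix \(W\in\R^{k\times d}\) has rows \(w_i^\top\), \(i\in[k]\), with average
\(\bar w^\top\). We write \(\|\cdot\|\) for the Euclidean norm,
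\(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|_{\mathrm F}\) for the Frobenius inner
product and norm, \(\|\cdot\|_{\max}\) for the largest absolute entry, \(e_i\) for
the standard basis vectors, and \(x_+:=\max\{x,0\}\). The three geometries
\(g\in\{\row,\spc,\max\}\) carry the norms
\[
\psi_{\row}(W):=\max_i\|w_i\|,\qquad
\psi_{\spc}(W):=\|W\|_{\mathrm{op}},\qquad
\psi_{\max}(W):=\|W\|_{\max}.
\]

\paragraph{Data model.}
Class \(i\in[k]\) has \(n_i\) training examples, and \(N:=\sum_in_i\).

\begin{assumption}[Gaussian clouds]
\label{ass:data}
The training inputs with label \(i\) are \(x_{i,s}=\mu_i+rz_{i,s}\), \(s\in[n_i]\).
The test input is \(X^{\te}=\mu_Y+r_{\te}z^{\te}\), where
\(\mathbb P(Y=i)=\pi_i>0\). Here \(r\ge0\) and \(r_{\te}>0\). The vectors \(\mu_i\),
\(z_{i,s}\), \(z^{\te}\) have law \(\mathcal N(0,I_d)\) and are independent of one
another and of \(Y\).
\end{assumption}

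\begin{assumption}[Proportional regime]
\label{ass:regime}
The parameters depend on \(d\), and with \(\pi_{\min}:=\min_i\pi_i\),
\[
k/d\to\alpha\in(0,\infty),\qquad \min_in_i\to\infty,\qquad \log N=o(d),\qquad
\log(1/\pi_{\min})=o(d).
\]
Both \(r_0:=\sup_dr\) and \(\sup_dr_{\te}\) are finite.
\end{assumption}

\paragraph{Loss, margin, and accuracy.}
List the training set as \((x_n,y_n)_{n\in[N]}\) and put
\[
L(W):=\frac1N\sum_{n=1}^N\log\sum_{j=1}^ke^{-(w_{y_n}-w_j)^\top x_n},\qquad
\mar(W):=\min_n\min_{j\ne y_n}(w_{y_n}-w_j)^\top x_n.
\]
The optimal margin is \(\Gamma_g:=\max_{\psi_g(W)\le1}\mar(W)\), and the data are
separable when it is positive. Given the class means, \(\Acc(W)\) is the
probability that \(w_Y^\top X^{\te}>w_j^\top X^{\te}\) for every \(j\ne Y\). We set
\(\Err:=1-\Acc\).

\paragraph{Optimizers.}
Let \(\Delta_{\row}(G)\) rescale each nonzero row of \(G\) to unit length, let
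\(\Delta_{\max}(G):=\sign(G)\), and let \(\Delta_{\spc}(G):=UV^\top\) for a compact
SVD \(G=U\Sigma V^\top\). Zero rows, entries, and matrices, respectively, are sent to
zero. Each \(\Delta_g(G)\) maximizes \(\langle G,\cdot\rangle\) over the unit ball
of \(\psi_g\). All methods have the form \(W_{t+1}=W_t-\eta_tU_t\). With
\(G_t:=\nabla L(W_t)\) and \(M_0=0\), six of them use
\begin{equation}
M_{t+1}=\beta M_t+(1-\beta)G_t,\qquad U_t=\Delta_g(M_{t+1}).
\label{eq:steepest}
\end{equation}
For \(g=\row,\spc,\max\), these are RowGD, SpecGD, and SignGD when \(\beta=0\), and
RowGDM, Muon, and Signum when \(\beta\in(0,1)\). The seventh method is Adam, to
which we assign \(g=\max\). It has \(0<\beta_1\le\beta_2<1\), \(M_0=V_0=0\), and,
entrywise with \(0/0:=0\),
\begin{equation}
M_{t+1}=\beta_1M_t+(1-\beta_1)G_t,\qquad V_{t+1}=\beta_2V_t+(1-\beta_2)G_t^2,\qquad
U_t=M_{t+1}/\sqrt{V_{t+1}}.
\label{eq:adam}
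\end{equation}

\begin{assumption}[Learning rates]
\label{ass:lr}
The learning rates satisfy \(\eta_t\ge\eta_{t+1}>0\), \(\eta_t\to0\), and
\(S_t:=\sum_{s<t}\eta_s\to\infty\).
\end{assumption}

\paragraph{Two classical facts.}
We use the following results without proof.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} \emph{Gaussian concentration} \citep[Theorem~5.6]{boucheron2013}.
If \(Z\) has independent \(\mathcal N(0,1/d)\) entries and \(f\) is \(K\)-Lipschitz
for the Euclidean norm, then
\(\mathbb P(|f(Z)-\E f(Z)|\ge u)\le2e^{-du^2/(2K^2)}\) for all \(u>0\).

\item\label{F2} \emph{Marchenko--Pastur law} (\citealp{marchenko1967};
\citealp[Chapter~3]{bai2010}). Let \(A\in\R^{k\times d}\) have independent
\(\mathcal N(0,1/d)\) entries, with \(k/d\to\alpha\in(0,\infty)\). The expected
empirical distribution of the \(k\) eigenvalues of \(AA^\top\) converges weakly to a
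probability law \(\nu_\alpha\) on \([0,\infty)\). This law has mean one and no atom
in \((0,\infty)\).
\end{enumerate}

\section{Main Results}
\label{sec:main}

\begin{theorem}[Full-batch accuracy ordering]
\label{thm:main}
Let
\[
\mathcal O_{\row}:=\{\mathrm{RowGD},\mathrm{RowGDM}\},\qquad
\mathcal O_{\mathrm{comp}}:=\{\mathrm{SpecGD},\mathrm{Muon},\mathrm{SignGD},
\mathrm{Signum},\mathrm{Adam}\}.
\]
Under Assumptions~\ref{ass:data}--\ref{ass:lr}, there is \(c=c(\alpha,r_0)>0\) with
the following property. For all large \(d\), outside a set of training data of
probability at most \(e^{-cd}\),
\[
\min_{\mathrm{opt}\in\mathcal O_{\row}}\liminf_{t\to\infty}\Acc(W_t^{\mathrm{opt}})
>
\max_{\mathrm{opt}\in\mathcal O_{\mathrm{comp}}}\limsup_{t\to\infty}
\Acc(W_t^{\mathrm{opt}}),
\]
simultaneously for all initializations and all momentum parameters allowed in
Section~\ref{sec:prelim}.
\end{theorem}

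Since \(e^{-cd}\le e^{-\sqrt d}\) for large \(d\), this contains Theorem~3.1 of
\citet{kim2026}. It follows from one statement about optimizers and one about
data.

\begin{proposition}[Margin maximization]
\label{prop:margin}
Fix a separable training set and suppose Assumption~\ref{ass:lr} holds. From any
\(W_0\), each of the seven optimizers satisfies
\(\mar(W_t)/\psi_g(W_t)\to\Gamma_g\), where \(g\) is its geometry.
\end{proposition}

Thus, for every \(\varepsilon>0\), the iterates eventually stay in
\[
\mathcal U_g(\varepsilon):=\{W\ne0:\ \mar(W)\ge(1-\varepsilon)\Gamma_g\,\psi_g(W)\}.
\]

\begin{proposition}[Errors of near-maximizers]
\label{prop:gap}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime}, there are
\(\varepsilon=\varepsilon(\alpha)>0\) and \(c=c(\alpha,r_0)>0\) such that, for all
large \(d\), with probability at least \(1-e^{-cd}\), the training set is separable
and
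\[
0<\sup_{W\in\mathcal U_{\row}(\varepsilon)}\Err(W)\le e^{-cd/r_{\te}^2}
\inf_{W\in\mathcal U_{\spc}(\varepsilon)\cup\mathcal U_{\max}(\varepsilon)}\Err(W).
\]
\end{proposition}

\paragraph{Proof idea.}
After rescaling, the class means are nearly orthonormal. Applying \(\Delta_g\) to
the matrix of means gives a unit-norm classifier whose margin is close to an
explicit constant \(\gamma_g\). Every unit-norm near-maximizer must do about as
well. For the row norm this forces \(w_i\approx\mu_i\). Now suppose that a
competitor were nearly as accurate. Each \(w_i-w_j\) would be nearly parallel to
\(\mu_i-\mu_j\). Summing around triangles shows that the factors of proportionality
agree, and the margin makes the common factor at least about \(\gamma_g\). But
\(\gamma_g\) is set by the typical size of an entry or singular value, while the
unit ball limits the largest. At scale \(\gamma_g\), a positive fraction of them
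exceed the limit.

\section{Conclusion}

\paragraph{Implications.}
The ordering depends on one qualitative property of a Gaussian matrix. Its row
lengths are asymptotically equal, whereas the magnitudes of its entries and its
nonzero singular values are not. The angles of the competitors are not needed, and
the square case \(\alpha=1\) plays no special role.

\paragraph{Limitations and outlook.}
We reprove the full-batch isotropic ordering only. \citet{kim2026} also identify
the limiting classifiers, give explicit error exponents, and treat random
reshuffling and anisotropic data. We make no claim about those results. Our error
ratio is exponentially small, but its exponent is not sharp.

\appendix

\section*{Overview of the Appendix}

Appendix~\ref{app:opt} is deterministic and proves Proposition~\ref{prop:margin}.
Appendix~\ref{app:geo} proves Proposition~\ref{prop:gap} without reference to any
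optimizer, and ends by deducing Theorem~\ref{thm:main}.

\section{Implicit Bias of the Seven Optimizers}
\label{app:opt}

In this appendix the training set is fixed, and \(O(\cdot)\) and \(o(\cdot)\) refer
to \(t\to\infty\).

\subsection{Two Scalar Lemmas}

\begin{lemma}[Moving averages track slow signals]
\label{lem:track}
Let \((a_t)\) be bounded with \(a_t-a_{t-1}\to0\), and let \(h_t>0\) with
\(h_{t-1}/h_t\to1\). If \(\beta\in[0,1)\) and \(m_{t+1}=\beta m_t+(1-\beta)h_ta_t\),
then \(m_{t+1}/h_t-a_t\to0\).
\end{lemma}

\begin{proof}
Put \(\rho_t:=h_{t-1}/h_t\). The error \(E_t:=m_{t+1}/h_t-a_t\) satisfies
\(E_t=\beta\rho_tE_{t-1}+\beta(\rho_ta_{t-1}-a_t)\). Hence
\(|E_t|\le\frac{1+\beta}2|E_{t-1}|+o(1)\) for large \(t\), which gives \(E_t\to0\).
\end{proof}

\begin{lemma}[Adam moves at average speed at most one]
\label{lem:adam}
Run \eqref{eq:adam} on a bounded scalar sequence \((G_t)\). Then \((U_t)\) is
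bounded, and under Assumption~\ref{ass:lr},
\(\sum_{s<t}\eta_s|U_s|\le S_t+O(1)\).
\end{lemma}

\begin{proof}
Let \(\kappa:=(\beta_2-\beta_1)/(1-\beta_2)\ge0\), so that
\((1+\kappa)(1-\beta_2)=1-\beta_1\), and set \(Z_t:=(1+\kappa)V_t-M_t^2\). By
convexity, \(M_{t+1}^2\le\beta_1M_t^2+(1-\beta_1)G_t^2\). The terms in \(G_t^2\)
cancel, leaving
\begin{equation}
Z_{t+1}\ge(1+\kappa)\beta_2V_t-\beta_1M_t^2=\beta_1Z_t+(1-\beta_1)\kappa V_t.
\label{eq:Z}
\end{equation}
Since \(Z_0=0\), every \(Z_t\) is nonnegative, so \(U_t^2\le1+\kappa\). This finishes
the proof if \(\kappa=0\) or if \(V_t=0\) for all \(t\).

Otherwise \(V_t>0\) for all large \(t\), and by \eqref{eq:Z} the same holds for
\(Z_t\). Apply concavity of the logarithm to \eqref{eq:Z}, and then
\(\log x\ge1-1/x\):
\[
\log\frac{Z_{t+1}}{Z_t}\ge(1-\beta_1)\log\frac{\kappa V_t}{Z_t}
\ge(1-\beta_1)\Bigl(1-\frac{Z_t}{\kappa V_t}\Bigr)
=\frac{1-\beta_1}{\kappa}\,(U_{t-1}^2-1).
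\]
The left side telescopes, and \(Z_t\le(1+\kappa)\sup_sG_s^2\). Since
\(|u|-1\le(u^2-1)/2\), the sums \(P_t:=\sum_{s<t}(|U_s|-1)\) are bounded above by a
constant \(C\). Summation by parts gives
\[
\sum_{s<t}\eta_s(|U_s|-1)=\eta_{t-1}P_t+\sum_{s=1}^{t-1}(\eta_{s-1}-\eta_s)P_s
\le C\eta_0.\qedhere
\]
\end{proof}

\subsection{Proof of Margin Maximization}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
\emph{The potential.}
For a labeling \(b\in[k]^N\), let \(B_b:=\sum_n(e_{y_n}-e_{b_n})x_n^\top\).
Expanding the product over samples gives
\(e^{NL(W)}=\sum_be^{-\langle W,B_b\rangle}\), and the true labeling \(y\)
contributes \(1\). Define
\[
F(W):=\log\bigl(e^{NL(W)}-1\bigr)=\log\sum_{b\ne y}e^{-\langle W,B_b\rangle}.
\]
Then \(-\nabla F\) and \(\nabla^2F\) are the mean and covariance of \(B_b\) under a
probability distribution on \(\{b\ne y\}\). Both are bounded, so \(F\) and
\(\nabla F\) are Lipschitz. Choose \(W_*\) with \(\psi_g(W_*)\le1\) and
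\(\mar(W_*)=\Gamma_g\). For every \(W\),
\begin{equation}
\langle\nabla F(W),-W_*\rangle\ge\Gamma_g,\qquad \mar(W)\ge-F(W).
\label{eq:F}
\end{equation}
The first bound holds because \(\langle W_*,B_b\rangle\ge\Gamma_g\) for each
\(b\ne y\). The second follows by keeping only the labelings with a single wrong
label. Finally, \(NL=\log(1+e^F)\) gives \(\nabla L=h\nabla F\) with
\(h:=1/(N(1+e^{-F}))\). Thus \(\nabla L\) is bounded and \(\log h\) is Lipschitz.

\emph{The size of the iterates.}
The updates \(U_t\) are bounded, and
\begin{equation}
\psi_g(W_t)\le S_t+O(1).
\label{eq:speed}
\end{equation}
For \eqref{eq:steepest} this is because \(\psi_g(U_t)\le1\). For Adam, apply
Lemma~\ref{lem:adam} to each entry.

\emph{The direction of the updates.}
Write \(G_t=h_tH_t\) with \(h_t:=h(W_t)\) and \(H_t:=\nabla F(W_t)\). Since
\(W_t-W_{t-1}\to0\), we have \(H_t-H_{t-1}\to0\) and \(h_{t-1}/h_t\to1\).
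Lemma~\ref{lem:track} gives \(M_{t+1}/h_t=H_t+o(1)\). We claim that
\begin{equation}
\langle H_t,U_t\rangle\ge\langle H_t,-W_*\rangle-o(1).
\label{eq:aligned}
\end{equation}
For \eqref{eq:steepest}, divide
\(\langle M_{t+1},U_t\rangle\ge\langle M_{t+1},-W_*\rangle\) by \(h_t\). For Adam,
Lemma~\ref{lem:track} applied to \(h_t^2\) and \(H_t^2\) also gives
\(\sqrt{V_{t+1}}/h_t=|H_t|+o(1)\) entrywise. The entrywise identity
\(U_t\sqrt{V_{t+1}}=M_{t+1}\) holds even where \(V_{t+1}=0\), since all past
gradients vanish there. Dividing it by \(h_t\) yields \(U_t|H_t|=H_t+o(1)\), and
multiplying by \(\sign(H_t)\) yields \(U_tH_t=|H_t|+o(1)\) in each entry. Summing
over the entries proves \eqref{eq:aligned}, because \(\|W_*\|_{\max}\le1\).

\emph{Descent.}
Since \(\nabla F\) is Lipschitz, \eqref{eq:F} and \eqref{eq:aligned} give
\[
F(W_{t+1})\le F(W_t)-\eta_t\langle H_t,U_t\rangle+O(\eta_t^2)
\le F(W_t)-\eta_t(\Gamma_g-o(1)).
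\]
Summing, \(\mar(W_t)\ge-F(W_t)\ge(\Gamma_g-o(1))S_t\). In particular \(W_t\ne0\)
eventually. The claim follows from \eqref{eq:speed} and
\(\mar\le\Gamma_g\psi_g\).
\end{proof}

\section{Proofs for the Accuracy Ordering}
\label{app:geo}

Multiplying all training and test inputs, or any one of the norms, by a positive
constant changes neither \(\mathcal U_g(\varepsilon)\) nor \(\Err\). To prove
Proposition~\ref{prop:gap}, we may therefore take \(\mu_i\), \(z_{i,s}\), and
\(z^{\te}\) to be \(\mathcal N(0,I_d/d)\), and redefine
\(\psi_{\max}:=\sqrt d\,\|\cdot\|_{\max}\). In all three geometries,
\(\psi_g(W)\le1\) now implies \(\|w_i\|\le1\) for every \(i\).

Let \(A\) have rows \(\mu_i^\top\), and let \(\sigma_1,\ldots,\sigma_k\) be the
eigenvalues of \((AA^\top)^{1/2}\). Let \(\xi\ge0\) be a random variable with
\(\xi^2\sim\nu_\alpha\). Since \(\E\,k^{-1}\sum_\ell\sigma_\ell^2=1\), fact~\ref{F2}
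and uniform integrability give
\begin{equation}
\E\,\frac1k\sum_{\ell=1}^kf(\sigma_\ell)\longrightarrow\E f(\xi)
\qquad\text{for every Lipschitz }f.
\label{eq:MP}
\end{equation}
The witnesses and their limiting margins are
\[
\begin{aligned}
Q_{\row}&:=\Delta_{\row}(A),&\qquad Q_{\spc}&:=\Delta_{\spc}(A),&\qquad
Q_{\max}&:=\sign(A)/\sqrt d,\\
\gamma_{\row}&:=1,&\gamma_{\spc}&:=\E\xi,&\gamma_{\max}&:=\sqrt{2/\pi}.
\end{aligned}
\]
They satisfy \(\psi_g(Q_g)\le1\) and \(0<\gamma_g\le1\).

\subsection{The Scaled Means Do Not Fit in the Competing Unit Balls}

For \(g\in\{\spc,\max\}\), define
\[
D_g:=\min_{\psi_g(W)\le1}\ \max_{i,j}\
\bigl\|(w_i-w_j)-\gamma_g(\mu_i-\mu_j)\bigr\|.
\]

\begin{lemma}[Distance from the unit ball]
\label{lem:distance}
There is \(\delta=\delta(\alpha)>0\) such that \(\E D_{\spc}\ge2\delta\) and
\(\E D_{\max}\ge2\delta\) for all large \(d\).
\end{lemma}

\begin{proof}
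In each case, let \(W\) attain the minimum and write \(\gamma:=\gamma_g\).

For the max-norm, the entries of \(w_1-w_2\) are at most \(2/\sqrt d\) in absolute
value. Using \(\|v\|\ge\|v\|_1/\sqrt d\) and letting \(\zeta\sim\mathcal N(0,1)\),
\[
\E D_{\max}\ge\frac1{\sqrt d}\sum_{a=1}^d
\E\Bigl(\gamma\,|\mu_1[a]-\mu_2[a]|-\frac2{\sqrt d}\Bigr)_+
=\E\bigl(\sqrt2\,\gamma|\zeta|-2\bigr)_+>0.
\]

For the spectral norm, the matrix \(B:=(I_k-k^{-1}\mathbf 1\mathbf 1^\top)W\) has
rows \(w_i-\bar w\) and satisfies \(\|B\|_{\mathrm{op}}\le1\). Averaging over \(j\)
shows that each row of \(\gamma A-B\) has length at most \(D_{\spc}+\|\bar\mu\|\),
where \(\bar\mu:=k^{-1}\sum_j\mu_j\). In the singular bases of \(A\), the
\(\ell\)-th diagonal entry of \(\gamma A-B\) is at least \(\gamma\sigma_\ell-1\).
Hence
\[
D_{\spc}+\|\bar\mu\|\ge\frac{\|\gamma A-B\|_{\mathrm F}}{\sqrt k}
\ge\Bigl(\frac1k\sum_\ell(\gamma\sigma_\ell-1)_+^2\Bigr)^{1/2}
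\ge\frac1k\sum_\ell(\gamma\sigma_\ell-1)_+.
\]
Since \(\E\|\bar\mu\|\le k^{-1/2}\), \eqref{eq:MP} gives
\(\liminf_d\E D_{\spc}\ge\E(\gamma\xi-1)_+\). Suppose the last expectation were
zero. Then \(\xi(1-\gamma\xi)\) would be nonnegative with mean
\(\E\xi-\gamma\E\xi^2=0\), so \(\xi\in\{0,1/\gamma\}\) almost surely. This
contradicts~\ref{F2}.
\end{proof}

\subsection{A Single Concentration Event}

\begin{lemma}[The good event]
\label{lem:event}
Fix \(\varepsilon>0\). There is \(c=c(\varepsilon,\alpha,r_0)>0\) such that, for all
large \(d\), the following hold together with probability at least \(1-e^{-cd}\).
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*]
\item\label{E1} \(\|Q_gA^\top-\gamma_gI_k\|_{\max}\le\varepsilon\) for each of the
three geometries.
\item\label{E2} \(r|q^\top z_{i,s}|\le\varepsilon\) for all \(i,s\) and every row
\(q\) of each \(Q_g\).
\item\label{E3} \(r\|\bar z_i\|\le\varepsilon\) for all \(i\), where
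\(\bar z_i:=n_i^{-1}\sum_sz_{i,s}\).
\item\label{E4} \(D_{\spc}\ge\delta\) and \(D_{\max}\ge\delta\).
\end{enumerate}
\end{lemma}

\begin{proof}
These are \(O(N^2)=e^{o(d)}\) scalar conditions. By~\ref{F1} and a union bound, it
suffices to check that each scalar, possibly after conditioning, is a Lipschitz
function of the Gaussian entries with a suitable mean.

For \ref{E1} with \(g\in\{\row,\max\}\), the \(i\)-th diagonal entry of
\(Q_gA^\top\) is \(\|\mu_i\|\) or \(\|\mu_i\|_1/\sqrt d\). It is \(1\)-Lipschitz, and
its mean tends to \(\gamma_g\). The row \(q_i\) of \(Q_g\) depends only on \(\mu_i\).
Given \(\mu_i\), each off-diagonal entry \(q_i^\top\mu_j\) is therefore centered and
\(1\)-Lipschitz.

For \ref{E1} with \(g=\spc\), we have \(Q_{\spc}A^\top=(AA^\top)^{1/2}\). The law of
this matrix is invariant under orthogonal conjugation, so its mean is a multiple
of \(I_k\). By taking traces and using \eqref{eq:MP}, the multiple tends to
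\(\gamma_{\spc}\). Moreover, \(A\mapsto(AA^\top)^{1/2}\) is \(\sqrt2\)-Lipschitz in the
Frobenius norm \citep{araki1981}, and hence so is each entry. Indeed, let \(T,T'\)
be symmetric, with orthonormal eigenbases \((u_p),(u'_m)\) and eigenvalues
\((t_p),(t'_m)\), and write \(|T|:=(T^2)^{1/2}\). Then
\[
\bigl\||T|-|T'|\bigr\|_{\mathrm F}^2=\sum_{p,m}(|t_p|-|t'_m|)^2(u_p^\top u'_m)^2
\le\sum_{p,m}(t_p-t'_m)^2(u_p^\top u'_m)^2=\|T-T'\|_{\mathrm F}^2.
\]
Apply this to matrices of the form
\(T=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)\), for which the
upper-left block of \(|T|\) is \((AA^\top)^{1/2}\).

For \ref{E2}, given \(A\), the variable \(q^\top z_{i,s}\) is centered and
\(1\)-Lipschitz. For \ref{E3}, \(\|\bar z_i\|\) is \(1\)-Lipschitz with mean at most
\((\min_jn_j)^{-1/2}\to0\). In both cases the factor \(r\) is at most \(r_0\). For
\ref{E4}, \(D_g\) is a minimum of maxima of \(\sqrt2\)-Lipschitz functions of \(A\).
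It is thus \(\sqrt2\)-Lipschitz, and its mean is at least \(2\delta\).
\end{proof}

\subsection{From Accuracy Back to Geometry}

This subsection is deterministic. We assume \ref{E1}--\ref{E3}, with
\(0<\varepsilon<\min_g\gamma_g/7\) and \(k\ge1/\varepsilon\). All constants in
\(O(\cdot)\) are absolute, and vector errors are measured in Euclidean norm.

Condition \ref{E1} for the row norm says that the means are nearly orthonormal:
\begin{equation}
\|AA^\top-I_k\|_{\max}\le3\varepsilon.
\label{eq:gram}
\end{equation}
By \ref{E1} and \ref{E2}, \(\Gamma_g\ge\mar(Q_g)\ge\gamma_g-4\varepsilon>0\), so the
data are separable. If \(W\in\mathcal U_g(\varepsilon)\) is scaled to
\(\psi_g(W)=1\), then \(\mar(W)\ge\gamma_g-5\varepsilon\). Average this over the
samples of class \(i\), and use \ref{E3} and \(\|w_i-w_j\|\le2\). We get
\begin{equation}
(w_i-w_j)^\top\mu_i\ge\gamma_g-7\varepsilon>0\qquad(i\ne j).
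\label{eq:means}
\end{equation}
In particular the rows of \(W\) are distinct, and we may define
\[
\lambda_{ij}:=\frac{\|w_i-w_j\|}{\sqrt2},\qquad
v_{ij}:=\frac{w_i-w_j}{\lambda_{ij}},\qquad
\sig(W):=\min_{i\ne j}v_{ij}^\top\mu_i.
\]
The signal \(\sig(W)\) will control the test error. It is invariant under positive
scaling, so in the next two proofs we take \(\psi_g(W)=1\). The first proof
follows \citet[Appendix~C.3]{kim2026}.

\begin{lemma}[Row near-maximizers have nearly full signal]
\label{lem:row}
There is an absolute constant \(C_1>0\) such that
\(\sig(W)\ge1-C_1\varepsilon^{1/4}\) for every \(W\in\mathcal U_{\row}(\varepsilon)\).
\end{lemma}

\begin{proof}
Summing \eqref{eq:means} over \(j\ne i\) and dividing by \(k\) gives
\((w_i-\bar w)^\top\mu_i\ge1-8\varepsilon\). Hence
\(\|w_i-\bar w\|^2\ge2(w_i-\bar w)^\top\mu_i-\|\mu_i\|^2\ge1-19\varepsilon\), and
\[
\|\bar w\|^2=\frac1k\sum_i\|w_i\|^2-\frac1k\sum_i\|w_i-\bar w\|^2\le19\varepsilon.
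\]
It follows that \(w_i^\top\mu_i\ge1-O(\sqrt\varepsilon)\), so
\(\|w_i-\mu_i\|^2=O(\sqrt\varepsilon)\). By \eqref{eq:gram},
\(\lambda_{ij}\le1+O(\varepsilon^{1/4})\). Now divide \eqref{eq:means} by
\(\lambda_{ij}\).
\end{proof}

\begin{lemma}[Nearly full signal forces a copy of the means]
\label{lem:triangle}
There is an absolute constant \(C_2>0\) with the following property. Let
\(g\in\{\spc,\max\}\) and \(\theta\in[\varepsilon,1]\). If some
\(W\in\mathcal U_g(\varepsilon)\) has \(\sig(W)\ge1-\theta\), then
\(D_g\le C_2\sqrt\theta\).
\end{lemma}

\begin{proof}
We have \(\|v_{ij}\|^2=2\) and
\(v_{ij}^\top(\mu_i-\mu_j)=v_{ij}^\top\mu_i+v_{ji}^\top\mu_j\ge2(1-\theta)\). By
\eqref{eq:gram},
\[
\|v_{ij}-(\mu_i-\mu_j)\|^2\le2+(2+12\varepsilon)-4(1-\theta)\le16\theta.
\]
Since \(\lambda_{ij}\le\sqrt2\), this gives
\(w_i-w_j=\lambda_{ij}(\mu_i-\mu_j)+O(\sqrt\theta)\). For distinct \(i,j,\ell\), take
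the inner product of
\[
(w_i-w_j)+(w_j-w_\ell)+(w_\ell-w_i)=0
\]
with \(\mu_j\). By \eqref{eq:gram}, the result is
\(\lambda_{j\ell}-\lambda_{ij}=O(\sqrt\theta)\). So pairs that share an index have
nearly the same factor. Any pair \(\{i,j\}\) either meets \(\{1,2\}\) or is linked
to it through \(\{1,j\}\). With \(\lambda:=\lambda_{12}\), we conclude that
\[
w_i-w_j=\lambda(\mu_i-\mu_j)+O(\sqrt\theta)\qquad\text{for all }i,j.
\]
Taking the inner product with \(\mu_i\) and using \eqref{eq:means} shows that
\(\lambda\ge\gamma_g-O(\sqrt\theta)\). Therefore
\(\min\{\lambda,\gamma_g\}=\gamma_g-O(\sqrt\theta)\). The matrix
\(\min\{1,\gamma_g/\lambda\}\,W\) lies in the unit ball of \(\psi_g\), and its row
differences are \(\gamma_g(\mu_i-\mu_j)+O(\sqrt\theta)\).
\end{proof}

\subsection{Proof of the Full-batch Accuracy Ordering}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Choose \(\theta\in(0,1/2]\) with \(C_2\sqrt\theta<\delta\). Then choose
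\(\varepsilon\in(0,\theta]\) with \(\varepsilon<\min_g\gamma_g/7\) and
\(C_1\varepsilon^{1/4}\le\theta/2\). Both depend only on \(\alpha\). For large \(d\),
work on the event of Lemma~\ref{lem:event}, where the data are separable.
Lemma~\ref{lem:row}, and Lemma~\ref{lem:triangle} combined with~\ref{E4}, give
\begin{equation}
\sig\ge1-\theta/2\ \text{ on }\mathcal U_{\row}(\varepsilon),\qquad
\sig<1-\theta\ \text{ on }\mathcal U_{\spc}(\varepsilon)\cup\mathcal U_{\max}(\varepsilon).
\label{eq:siggap}
\end{equation}

Let \(\overline\Phi\) be the standard Gaussian upper tail, and put
\(\tau:=\sqrt{d/2}/r_{\te}\). Given \(Y=i\), the variable \(v_{ij}^\top X^{\te}\) is
Gaussian with mean \(v_{ij}^\top\mu_i\) and variance \(\tau^{-2}\). So class \(j\) ties
or beats class \(i\) with probability \(\overline\Phi(\tau v_{ij}^\top\mu_i)\). The
worst pair and a union bound give
\[
0<\pi_{\min}\overline\Phi(\tau\sig(W))\le\Err(W)\le k\,\overline\Phi(\tau\sig(W)).
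\]
The function
\(e^{x^2/2}\overline\Phi(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xu-u^2/2}\,du\) is
decreasing, and \((1-\theta/2)^2-(1-\theta)^2\ge\theta/2\). Hence
\eqref{eq:siggap} yields
\[
\frac{\sup_{\mathcal U_{\row}(\varepsilon)}\Err}
{\inf_{\mathcal U_{\spc}(\varepsilon)\cup\mathcal U_{\max}(\varepsilon)}\Err}
\le\frac{k\,\overline\Phi(\tau(1-\theta/2))}{\pi_{\min}\overline\Phi(\tau(1-\theta))}
\le\frac k{\pi_{\min}}\exp\Bigl(-\frac{\theta d}{8r_{\te}^2}\Bigr).
\]
Since \(\log(k/\pi_{\min})=o(d)\) and \(r_{\te}\) is bounded, the right side is at
most \(\exp(-\theta d/(16r_{\te}^2))\) for large \(d\). Take \(c\) to be the smaller of
\(\theta/16\) and the constant in Lemma~\ref{lem:event}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Return to the original scale and work on the event of Proposition~\ref{prop:gap}.
This event does not depend on the initializations, learning rates, or momentum
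parameters. By Proposition~\ref{prop:margin}, the iterates of RowGD and RowGDM
eventually stay in \(\mathcal U_{\row}(\varepsilon)\). Those of the five competitors
eventually stay in
\(\mathcal U_{\spc}(\varepsilon)\cup\mathcal U_{\max}(\varepsilon)\). So for
\(\mathrm{opt}\in\mathcal O_{\row}\) and
\(\mathrm{opt}'\in\mathcal O_{\mathrm{comp}}\),
\[
\limsup_{t\to\infty}\Err(W_t^{\mathrm{opt}})
\le\sup_{\mathcal U_{\row}(\varepsilon)}\Err
<\inf_{\mathcal U_{\spc}(\varepsilon)\cup\mathcal U_{\max}(\varepsilon)}\Err
\le\liminf_{t\to\infty}\Err(W_t^{\mathrm{opt}'}).
\]
Subtracting from one proves the theorem.
\end{proof}

\end{document}
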